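# A Short Proof of the Main Theorem of Double/Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Chetverikov, Demirer, Duflo, Hansen, Newey and Robins (2018) proved that cross-fitted estimators based on Neyman-orthogonal scores are asymptotically linear and Gaussian, uniformly over a class of laws and with an explicit remainder rate. We give a shorter proof of their main theorem, which concerns scores linear in the target parameter. The idea is to measure the remainder $e$ by $\|e\|/(1+\|e\|)$. This quantity obeys an algebraic inequality in every sample, even when the empirical Jacobian is singular. One second-moment calculation then gives the theorem for both versions of the estimator, under the original assumptions and with the original rate. It also gives a finite-sample bound in expectation. We separately prove the companion theorem for nonlinear scores, including the maximal inequality that it needs.

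## 1. Introduction and Motivation

### 1.1. Motivation

Double/debiased machine learning (DML) estimates a finite-dimensional parameter $\theta_0$ by solving a moment equation in which a nuisance parameter $\eta_0$ has been replaced by an out-of-fold estimate. Its central guarantee is Theorem 3.1 of Chernozhukov et al. (2018), henceforth CCDDHNR. That theorem rests on two statistical facts: orthogonality makes the bias of the estimated score small, and cross-fitting makes its variance easy to compute. Much of the proof, however, is spent transferring these facts from the equation to its solution. We show that the transfer takes one line.

**Example 1.1 (Partially Linear Regression).** Take the score $(Y-D\theta-g(X))(D-m(X))$, with $\eta=(g,m)$. On a fold $I$ the estimator is
$$
\check\theta=\frac{\sum_{i\in I}(Y_i-\hat g(X_i))(D_i-\hat m(X_i))}{\sum_{i\in I}D_i(D_i-\hat m(X_i))}.
$$
The numerator and denominator have easily computed moments. The ratio may have none, because the denominator can be arbitrarily close to zero. ∎

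**The Cost of Inverting the Jacobian.** The usual argument first shows that the denominator, in general a matrix, is invertible with high probability. It then expands the inverse, bounds the numerator separately, and multiplies the resulting stochastic orders.

**Avoiding the Inverse with a Bounded Metric.** After standardization, the estimating equation reads
$$
x=z+R\binom1x,
$$
where $x$ is the estimation error, $z$ is the desired linear approximation, and $R$ is a matrix of sample means. Any solution satisfies
$$
\|x-z\|\le\|R\|(1+\|x\|)\le\|R\|(1+\|z\|)(1+\|x-z\|).
$$
Dividing by the last factor gives
$$
\frac{\|x-z\|}{1+\|x-z\|}\le\|R\|(1+\|z\|).\tag{1.1}
$$
If the equation has no solution, then $\|R\|\ge1$, and (1.1) holds for every $x$. The right side involves only sample means, so its expectation is bounded by Cauchy–Schwarz. Finally, the left side is an increasing function of $\|x-z\|$ with slope one at zero, so nothing is lost in the rate.

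### 1.2. Literature Overview

The asymptotic theorems below are due to CCDDHNR. We keep their use of Taylor's formula for the bias and of conditioning on the training sample for the variance. These ideas descend from Neyman (1959), Bickel (1982) and Schick (1986).

Short proofs are known in narrower settings. Newey and Robins (2018), Kennedy (2022), and Chernozhukov, Newey and Singh (2021) study estimators that are explicit averages, so that no random Jacobian appears. The last of these papers gives finite-sample bounds. The note of Syrgkanis (2017) is closest to ours in purpose. It treats one sample split and smooth scores with bounded nuisance derivatives, inverts the empirical Jacobian, and gives neither uniformity nor a remainder rate. General linear scores are treated under different assumptions by Chen, Syrgkanis and Austern (2022), who replace sample splitting by stability, and by Velez (2024), who lets the number of folds grow.

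The ingredients of (1.1) are classical. Bounds of the form $\|x-z\|\le o_P(1)(1+\|x\|)$ are standard in Z-estimation, where they are used first to establish tightness and then to linearize; see Pakes and Pollard (1989) and van der Vaart (1998, Theorem 5.21). The function $t/(1+t)$ is a textbook way to metrize convergence in probability. Our contribution is to combine the two into a bound that can be integrated directly. We have not seen the DML theorem proved in this way.

For nonlinear scores we retain the Pakes–Pollard comparison argument, as CCDDHNR do. They import maximal and deviation inequalities from Chernozhukov, Chetverikov and Kato (2014). We prove the required version of the maximal inequality and do not need the deviation inequality. Our proof follows Giné and Koltchinskii (2006) and van der Vaart and Wellner (2011) in solving an inequality for the empirical radius of the function class. The latter paper also applies an entropy bound to the squared class. We use a single chain for both the class and its squares, which avoids the contraction principle and the Hoffmann-Jørgensen inequality.

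**Plan of the Paper.** Section 2 fixes the model, and Section 3 defines the estimators and states the results. Proofs are in the Appendix. The main theorem is proved in Sections A.1–A.2, which do not use the material on nonlinear scores.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Dimensions are fixed, so another matrix norm would only change constants. We put $\|f\|_{P,q}=(\mathrm E_P\|f(W)\|^q)^{1/q}$ and
$$
\phi(x):=\frac{\|x\|}{1+\|x\|}.
$$
A statement involving $O_P$, $o_P$ or weak convergence $\leadsto$ holds *uniformly over* $\mathcal P_N$ if it holds along every sequence $P_N\in\mathcal P_N$. The letter $C$ denotes constants that depend only on the fixed constants in the assumptions, including $d$ and $K$. The relation $A\lesssim B$ means $A\le CB$.

## 2. Moment Conditions and Neyman Orthogonality

Let $W_1,\dots,W_N$ be independent copies of $W$, whose law $P$ belongs to a class $\mathcal P_N$. The target $\theta_0$ lies in a Borel set $\Theta\subset\mathbb R^d$. The nuisance parameter $\eta_0$ lies in a convex subset $T$ of a normed space. A known, jointly measurable, $\mathbb R^d$-valued score $\psi$ satisfies
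$$
\mathrm E_P\psi_0(W)=0,\qquad \psi_0:=\psi(\cdot\,;\theta_0,\eta_0).\tag{2.1}
$$
Joint measurability makes the suprema over $\theta$ used below measurable on the completed probability space.

Let $\mathcal T_N\subset T$ be a set containing $\eta_0$, in which the nuisance estimates will fall with high probability. This set, and the rates defined from it, may depend on $P$.

**Definition 2.1 (Orthogonality and Near-Orthogonality).** Put
$$
\lambda_N:=\sup_{\eta\in\mathcal T_N}\Big\|\partial_r\mathrm E_P\psi(W;\theta_0,\eta_0+r(\eta-\eta_0))\big|_{r=0}\Big\|.
$$
The score is Neyman orthogonal if $\lambda_N=0$, and near-orthogonal if $\lambda_N=o(N^{-1/2})$.

## 3. DML: Estimators and Their Properties

### 3.1. Definition of the Estimators

Fix constants $0<c_0\le c_1$ and $q>2$, and an integer $K\ge2$. Let $\delta_N\ge N^{-1/2}$ and $\Delta_N$ be positive sequences tending to zero.

Partition $\{1,\dots,N\}$, independently of the data, into folds $I_1,\dots,I_K$ of size $n=N/K$. Let $\hat\eta_k\in T$ be computed from the observations outside $I_k$. Write $\mathbb E_{n,k}$ for the average over $I_k$, and set
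$$
\Psi_k(\theta):=\mathbb E_{n,k}\psi(W;\theta,\hat\eta_k),\qquad \bar\Psi:=\frac1K\sum_{k=1}^K\Psi_k .
$$

**Definition 3.1 (DML1).** Let $\check\theta_k$ be a root of $\Psi_k$, and set $\tilde\theta_0=K^{-1}\sum_k\check\theta_k$.

**Definition 3.2 (DML2).** Let $\tilde\theta_0$ be a root of $\bar\Psi$.

When there is no root, one takes a point that minimizes the norm of the function over $\Theta$ to within $\epsilon_N=o(\delta_NN^{-1/2})$. For linear scores, roots are sought in all of $\mathbb R^d$, as in the original proof, which uses the closed-form root.

With $J_0$ the Jacobian specified below, define
$$
\sigma^2:=J_0^{-1}\mathrm E_P[\psi_0\psi_0'](J_0^{-1})',\qquad
\bar\psi:=-\sigma^{-1}J_0^{-1}\psi_0,\qquad
S_N:=\frac1{\sqrt N}\sum_{i=1}^N\bar\psi(W_i),
$$
where $\sigma$ is the positive definite square root. The remainder to be bounded is
$$
e_N:=\sqrt N\sigma^{-1}(\tilde\theta_0-\theta_0)-S_N .
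$$
We write $\mathcal E_N$ for the event that $\hat\eta_k\in\mathcal T_N$ for every $k$.

### 3.2. Models with Linear Scores

Suppose that
$$
\psi(w;\theta,\eta)=\psi^a(w;\eta)\theta+\psi^b(w;\eta).\tag{3.1}
$$
The following are the assumptions of CCDDHNR. Here and in Section 3.3, they are imposed for all $N\ge3$ and $P\in\mathcal P_N$.

**Assumption 3.1 (Linear, Nearly Orthogonal Score).**

- (a) The moment condition (2.1) holds.
- (b) The score has the form (3.1).
- (c) The function $\eta\mapsto\mathrm E_P\psi(W;\theta,\eta)$ has two continuous Gateaux derivatives on $T$.
- (d) $\lambda_N\le\delta_NN^{-1/2}$.
- (e) The singular values of $J_0:=\mathrm E_P\psi^a(W;\eta_0)$ lie in $[c_0,c_1]$.

**Assumption 3.2 (Moments and Nuisance Rates).**

- (a) $\mathrm P_P(\hat\eta_k\in\mathcal T_N)\ge1-\Delta_N$ for each $k$.
- (b) For $\eta\in\mathcal T_N$, both $\|\psi(\cdot\,;\theta_0,\eta)\|_{P,q}$ and $\|\psi^a(\cdot\,;\eta)\|_{P,q}$ are at most $c_1$.
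- (c) We have
$$
\begin{aligned}
r_N&:=\sup_{\eta\in\mathcal T_N}\|\mathrm E_P\psi^a(W;\eta)-J_0\|\le\delta_N,\\
r_N'&:=\sup_{\eta\in\mathcal T_N}\|\psi(\cdot\,;\theta_0,\eta)-\psi_0\|_{P,2}\le\delta_N,\\
\lambda_N'&:=\sup_{r\in(0,1),\,\eta\in\mathcal T_N}\|\partial_r^2\mathrm E_P\psi(W;\theta_0,\eta_0+r(\eta-\eta_0))\|\le\delta_NN^{-1/2}.
\end{aligned}
$$
- (d) The eigenvalues of $\mathrm E_P[\psi_0\psi_0']$ are at least $c_0$.

**Theorem 3.1 (DML with Linear Scores).** *Let Assumptions 3.1 and 3.2 hold, and put*
$$
\rho_N:=N^{-1/2}+r_N+r_N'+N^{1/2}\lambda_N+N^{1/2}\lambda_N'\le5\delta_N .
$$
*For both DML1 and DML2, and for all $N\ge 3$ and $P\in\mathcal P_N$,*
$$
\mathrm E_P\left[\frac{\|e_N\|}{1+\|e_N\|}\,1_{\mathcal E_N}\right]\le C\rho_N.\tag{3.2}
$$
*Consequently, uniformly over $\mathcal P_N$,*
$$
\sqrt N\sigma^{-1}(\tilde\theta_0-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\bar\psi(W_i)+O_P(\rho_N)\leadsto N(0,\mathrm I_d).\tag{3.3}
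$$

Statement (3.3) is Theorem 3.1 of CCDDHNR.

**Remark 3.1 (Comparison of the Proofs).** The original proof treats DML2 in five steps and then returns to DML1. The following parts of it are no longer needed:

1. the high-probability bound on the singular values of the empirical Jacobian;
2. the expansion of its inverse, and the bounds on the resulting cross terms;
3. separate stochastic analyses of the Jacobian and the score;
4. the lemma converting conditional stochastic orders into unconditional ones;
5. the second pass for DML1.

What remains is inequality (1.1), Taylor's formula, the mean squared error of a sample mean, and the central limit theorem.

**Remark 3.2 (Finite-Sample Content).** The bound (3.2) uses only second moments; the condition $q>2$ is needed only for the central limit theorem. Since $1\wedge\|x\|\le2\phi(x)$, it implies that for every 1-Lipschitz $g:\mathbb R^d\to[0,1]$,
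$$
\big|\mathrm E_Pg\big(\sqrt N\sigma^{-1}(\tilde\theta_0-\theta_0)\big)-\mathrm E_Pg(S_N)\big|\le C\rho_N+K\Delta_N .
$$

### 3.3. Models with Nonlinear Scores

Fix $a>1$, $v>0$ and a positive sequence $\tau_N$. Write $\Theta_N:=\{\theta\in\Theta:\|\theta-\theta_0\|\le\tau_N\}$.

**Assumption 3.3 (Nonlinear, Nearly Orthogonal Score).**

- (a) Condition (2.1) holds, and $\Theta$ contains the ball of radius $c_1N^{-1/2}\log N$ about $\theta_0$.
- (b) The function $(\theta,\eta)\mapsto\mathrm E_P\psi(W;\theta,\eta)$ has two continuous Gateaux derivatives on $\Theta\times T$.
- (c) The singular values of $J_0:=\partial_{\theta'}\mathrm E_P\psi(W;\theta,\eta_0)|_{\theta=\theta_0}$ lie in $[c_0,c_1]$, and
$$2\|\mathrm E_P\psi(W;\theta,\eta_0)\|\ge\|J_0(\theta-\theta_0)\|\wedge c_0\quad\text{for all }\theta\in\Theta.$$
- (d) $\lambda_N\le\delta_NN^{-1/2}$.

Say that a class $\mathcal F$ with measurable envelope $F$ is of *type $(a,v)$* if, for every finitely supported law $Q$ and every $\epsilon\in(0,1]$, it can be covered by at most $(a/\epsilon)^v$ closed $L^2(Q)$-balls of radius $\epsilon\|F\|_{Q,2}$.

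**Assumption 3.4 (Entropy and Nuisance Rates).**

- (a) Assumption 3.2(a) holds.
- (b) The set $\Theta$ is bounded. For each $\eta\in\mathcal T_N$, the class $\mathcal F_\eta:=\{\psi_j(\cdot\,;\theta,\eta):j\le d,\ \theta\in\Theta\}$ is of type $(a,v)$, with an envelope satisfying $\|F_\eta\|_{P,q}\le c_1$.
- (c) The rates
$$
\begin{aligned}
r_N&:=\sup_{\eta\in\mathcal T_N,\,\theta\in\Theta}\|\mathrm E_P[\psi(W;\theta,\eta)-\psi(W;\theta,\eta_0)]\|,\\
r_N'&:=\sup_{\eta\in\mathcal T_N,\,\theta\in\Theta_N}\|\psi(\cdot\,;\theta,\eta)-\psi_0\|_{P,2},\\
\lambda_N'&:=\sup_{r\in(0,1),\,\eta\in\mathcal T_N,\,\theta\in\Theta_N}\|\partial_r^2\mathrm E_P\psi(W;\theta_0+r(\theta-\theta_0),\eta_0+r(\eta-\eta_0))\|
\end{aligned}
$$
are well defined and satisfy $r_N\le\delta_N\tau_N$, $\;r_N'\log^{1/2}(1/r_N')\le\delta_N$ with $r_N'\le1/2$, and $\lambda_N'\le\delta_NN^{-1/2}$.
- (d) Assumption 3.2(d) holds.

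**Theorem 3.2 (DML with Nonlinear Scores).** *Let Assumptions 3.3 and 3.4 hold, with $\delta_N\ge N^{-1/2+1/q}\log N$ and $N^{-1/2}\log N\le\tau_N\le\delta_N$. Then DML1 and DML2 satisfy (3.3) uniformly over $\mathcal P_N$, with*
$$
\rho_N:=N^{-1/2+1/q}\log N+r_N'\log^{1/2}(1/r_N')+N^{1/2}(\lambda_N+\lambda_N'+\epsilon_N)\lesssim\delta_N .
$$

**Corollary 3.1 (Studentization and Confidence Intervals).** *In the setting of either theorem, let $\hat\sigma^2$ be a symmetric estimator with $\hat\sigma^2=\sigma^2+O_P(\varrho_N)$ uniformly, where $\varrho_N\to0$. Then $\hat\sigma$ may replace $\sigma$ on the left of (3.3), with remainder $O_P(\rho_N+\varrho_N)$. For $u\ne0$, the coverage of $u'\theta_0$ by the interval*
$$
\Big[u'\tilde\theta_0\pm\Phi^{-1}(1-\alpha/2)\sqrt{u'\hat\sigma^2u/N}\Big]
$$
*tends to $1-\alpha$ uniformly over $\mathcal P_N$. If $\psi_0$ is the efficient score, then $\sigma^2$ is the efficiency bound.*

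**Remark 3.3 (Relation to the Original Statement).** Theorem 3.2 and Corollary 3.1 give Theorem 3.3 of CCDDHNR. Three points need comment.

First, their theorem takes $\lambda_N$ to be the upper bound $\delta_NN^{-1/2}$. This absorbs $\epsilon_N$, so our remainder is of no larger order than theirs.

Second, our definition of $\lambda_N'$ is the one used in their proof. Their displayed definition misplaces the term $r(\theta-\theta_0)$.

Third, the bound $r_N'\le1/2$ makes explicit that $r_N'$ shrinks, as their discussion states. It excludes the unintended solutions of $r_N'\log^{1/2}(1/r_N')\le\delta_N$ near $1$, for which the conclusion can fail. For example, take $W\sim N(0,1)$, $\psi=(1+\eta)W-\theta$, $\Theta=[-1,1]$, $\eta_0=0$ and $\hat\eta_k=(1-\tau_N^2)^{1/2}$. Then $r_N'=1$, and the limiting variance is $4$ although $\sigma^2=1$.

## Appendix: Proofs of Results

We drop the subscript $P$ from expectations and probabilities. Put
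$$
L:=-(J_0\sigma)^{-1},\qquad Z_k:=\sqrt N\,\mathbb E_{n,k}\bar\psi,
$$
so that $\bar\psi=L\psi_0$ and $S_N=K^{-1}\sum_kZ_k$.

Under either set of assumptions, $\bar\psi$ has mean zero and covariance $\mathrm I_d=L\,\mathrm E[\psi_0\psi_0']L'\succeq c_0LL'$. Also, $\|\sigma\|^2=\mathrm E\|J_0^{-1}\psi_0\|^2\le C$. Hence
$$
\|L\|+\|\sigma\|+\|\bar\psi\|_{P,q}\le C,\qquad \mathrm E\|Z_k\|^2=Kd.\tag{A.1}
$$
Lyapunov's central limit theorem says that normalized sums of rowwise i.i.d. vectors with mean zero, identity covariance and bounded $q$-th moments, $q>2$, converge in law to $N(0,\mathrm I_d)$. Thus $S_N\leadsto N(0,\mathrm I_d)$ along every sequence $P_N\in\mathcal P_N$. To prove (3.3), it remains to show that $e_N=O_P(\rho_N)$.

### A.1. A Useful Lemma

**Lemma A.1 (Perturbed Linear Equations).** *Let $z\in\mathbb R^d$ and $R\in\mathbb R^{d\times(1+d)}$. Let $x$ solve $x=z+R\binom1x$ if this equation has a solution, and let $x$ be arbitrary otherwise. Then*
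$$
\phi(x-z)\le\|R\|(1+\|z\|).
$$

**Proof.** If $\|R\|\ge1$, the claim holds because $\phi<1$. Otherwise the right side of the equation is a contraction in $x$, so a solution exists. It satisfies
$$
\|x-z\|\le\|R\|(1+\|x\|)\le\|R\|(1+\|z\|)(1+\|x-z\|).\qquad∎
$$

### A.2. Proof of Theorem 3.1 (DML1 and DML2)

**Step 1.** (A bound valid in every sample.) Define the $d\times(1+d)$ matrices
$$
M(w;\eta):=L\Big[\,\psi(w;\theta_0,\eta)-\psi_0(w),\ \ N^{-1/2}\big(\psi^a(w;\eta)-J_0\big)\sigma\,\Big],\qquad
R_k:=\sqrt N\,\mathbb E_{n,k}M(W;\hat\eta_k).
$$
In the coordinate $x=\sqrt N\sigma^{-1}(\theta-\theta_0)$, linearity and the identity $LJ_0\sigma=-\mathrm I_d$ give
$$
\sqrt N\,L\Psi_k(\theta)=Z_k+R_k\binom1x-x .
$$
Thus DML2 solves the equation of Lemma A.1 for the average of the pairs $(Z_k,R_k)$, while DML1 solves it for each pair and averages the solutions. The norm of an average is at most the largest norm, and $\phi$ increases with the norm. In both cases, therefore, the lemma gives
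$$
\phi(e_N)\le\max_k\|R_k\|\,\Big(1+\max_k\|Z_k\|\Big).\tag{A.2}
$$

**Step 2.** (One second moment.) Fix $\eta\in\mathcal T_N$ and write $M=M(W;\eta)$. The function $f(r)=\mathrm E\psi(W;\theta_0,\eta_0+r(\eta-\eta_0))$ vanishes at zero, so
$$
\|f(1)\|=\Big\|f'(0)+\int_0^1(1-r)f''(r)\,dr\Big\|\le\lambda_N+\lambda_N'.
$$
By (A.1) and Assumption 3.2(b,c),
$$
\|\mathrm EM\|\lesssim\lambda_N+\lambda_N'+N^{-1/2}r_N,\qquad \|M\|_{P,2}\lesssim r_N'+N^{-1/2}.
$$
Hence
$$
\mathrm E\big\|\sqrt N\,\mathbb E_{n,k}M\big\|^2=N\|\mathrm EM\|^2+K\,\mathrm E\|M-\mathrm EM\|^2\lesssim\rho_N^2 .
$$
Since $\hat\eta_k$ is independent of the observations in $I_k$, Fubini's theorem yields
$$
\mathrm E\big[\|R_k\|^21_{\mathcal E_N}\big]\le\mathrm E\big[\|R_k\|^21\{\hat\eta_k\in\mathcal T_N\}\big]\lesssim\rho_N^2.\tag{A.3}
$$

**Step 3.** (Integration.) Apply Cauchy–Schwarz to (A.2), and use (A.1) and (A.3):
$$
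\mathrm E[\phi(e_N)1_{\mathcal E_N}]\le\Big(\sum_k\mathrm E\big[\|R_k\|^21_{\mathcal E_N}\big]\Big)^{1/2}\big(1+K\sqrt d\big)\lesssim\rho_N .
$$
This is (3.2). By Markov's inequality, for every $t>0$,
$$
\mathrm P(\|e_N\|>t\rho_N)\le K\Delta_N+C\rho_N\,\frac{1+t\rho_N}{t\rho_N}=K\Delta_N+C\rho_N+\frac Ct .
$$
Since $\Delta_N\to0$ and $\rho_N\le5\delta_N\to0$, we have $e_N=O_P(\rho_N)$ uniformly over $\mathcal P_N$. ∎

### A.3. A Maximal Inequality for the Nonlinear Case

Write $\mathbb G_ng=n^{-1/2}\sum_{i\le n}(g(W_i)-\mathrm Eg)$ and $\|g\|_n^2=n^{-1}\sum_{i\le n}g(W_i)^2$. Let $X(g)=n^{-1/2}\sum_{i\le n}\xi_ig(W_i)$, where the $\xi_i$ are independent random signs, independent of the data. We use two elementary facts:
$$
\mathrm E\sup_{g\in\mathcal G}|\mathbb G_ng|\le2\,\mathrm E\sup_{g\in\mathcal G}|X(g)|,\qquad
\mathrm E_\xi\max_{j\le m}|X(g_j)|\le\sqrt{2\log(2m)}\,\max_{j\le m}\|g_j\|_n.\tag{A.4}
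$$
The first is symmetrization, for a class $\mathcal G$ of integrable functions (van der Vaart and Wellner, 1996, Lemma 2.3.1). The second is the bound for a maximum of finitely many sub-Gaussian variables (Boucheron, Lugosi and Massart, 2013, Section 2.5).

**Lemma A.2 (Local Maximal Inequality).** *Let $\mathcal F$ be a jointly measurable family of real functions indexed by a Borel subset of $\mathbb R^d$. Suppose that it is of type $(a,v)$, that $\|F\|_{P,q}\le c$, and that $\sup_{f\in\mathcal F}\|f\|_{P,2}\le\kappa$. For $t\in(0,1]$ and $\ell:=\log(e/t)$,*
$$
\mathrm E\sup_{f\in\mathcal F}|\mathbb G_nf|\lesssim(\kappa+t)\sqrt\ell+n^{-1/2+1/q}\ell,
$$
*with a constant depending only on $a$, $v$ and $c$.*

**Proof.** Fix the data, and put
$$
s=\sup_{f\in\mathcal F}\|f\|_n,\qquad b=\|F\|_n,\qquad B=\max_{i\le n}F(W_i),\qquad H=(s+tb)\sqrt\ell .
$$
We first show that
$$
\mathrm E_\xi\sup_f|X(f)|\lesssim H,\qquad \mathrm E_\xi\sup_f|X(f^2)|\lesssim BH.\tag{A.5}
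$$
We may assume that $b>0$. For $j\ge0$, take a maximal subset of $\mathcal F$ whose pairwise $\|\cdot\|_n$-distances exceed $2^{1-j}tb$. It has at most $(2^ja/t)^v$ elements, and each $f\in\mathcal F$ is within $2^{1-j}tb$ of one of them, say $f_j$. At the sample points,
$$
f=f_0+\sum_{j\ge1}(f_j-f_{j-1}).
$$
As $f$ varies, the $j$-th increment takes at most $(2^ja/t)^{2v}$ values, each of norm at most $6\cdot2^{-j}tb$. The second inequality in (A.4) gives
$$
\mathrm E_\xi\sup_f|X(f)|\lesssim s\sqrt\ell+tb\sum_{j\ge1}2^{-j}\sqrt{\ell+j}\lesssim H .
$$
In the expansion $f^2=f_0^2+\sum_{j\ge1}(f_j^2-f_{j-1}^2)$, the same counts apply, and each norm grows by a factor of at most $2B$. This proves (A.5).

Now let $y=(\mathrm EH^2)^{1/2}$, which is finite because $s\le b$. We have
$$
s^2\le\kappa^2+n^{-1/2}\sup_f|\mathbb G_nf^2|,\qquad(\mathrm EB^2)^{1/2}\le(\mathrm EB^q)^{1/q}\le cn^{1/q}.
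$$
By symmetrization, (A.5) and Cauchy–Schwarz, $\mathrm Es^2\le\kappa^2+Cn^{-1/2+1/q}y$. Hence
$$
y^2\lesssim(\kappa+t)^2\ell+n^{-1/2+1/q}\ell\,y,
$$
and so $y\lesssim(\kappa+t)\sqrt\ell+n^{-1/2+1/q}\ell$. Finally, symmetrization and (A.5) give $\mathrm E\sup_f|\mathbb G_nf|\lesssim\mathrm EH\le y$. ∎

### A.4. Proof of Theorem 3.2 (DML1 and DML2)

Work along any sequence $P_N\in\mathcal P_N$. Define
$$
\begin{aligned}
U&:=\sqrt N\max_k\sup_{\theta\in\Theta_N}\|\Psi_k(\theta)-\mathbb E_{n,k}\psi_0-J_0(\theta-\theta_0)\|,\\
V&:=\max_k\sup_{\theta\in\Theta}\|\Psi_k(\theta)-\mathrm E\psi(W;\theta,\eta_0)\|.
\end{aligned}
$$
Step 2 will show that
$$
U=O_P(\rho_N),\qquad V=o_P(\tau_N).\tag{A.6}
$$

**Step 1.** (Two comparisons.) Let $(\Psi,\hat\theta,z)$ stand for $(\Psi_k,\check\theta_k,Z_k)$ in the case of DML1, and for $(\bar\Psi,\tilde\theta_0,S_N)$ in the case of DML2. Put $\theta^*=\theta_0+\sigma z/\sqrt N$. Since $J_0\sigma Z_k/\sqrt N=-\mathbb E_{n,k}\psi_0$, in both cases
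$$
\sqrt N\|\Psi(\theta)-J_0(\theta-\theta^*)\|\le U\ \text{ on }\Theta_N,\qquad
\|\Psi(\theta)-\mathrm E\psi(W;\theta,\eta_0)\|\le V\ \text{ on }\Theta .
$$
First compare $\hat\theta$ with $\theta_0$. This gives $\|\Psi(\hat\theta)\|\le\|\Psi(\theta_0)\|+\epsilon_N\le V+\epsilon_N$. By Assumption 3.3(c),
$$
c_0\big(\|\hat\theta-\theta_0\|\wedge1\big)\le4V+2\epsilon_N=o_P(\tau_N).
$$
Also, $\|\theta^*-\theta_0\|=O_P(N^{-1/2})$ by (A.1). In view of Assumption 3.3(a), both $\hat\theta$ and $\theta^*$ lie in $\Theta_N$ with probability tending to one.

On that event, compare $\hat\theta$ with $\theta^*$:
$$
\sqrt N\|J_0(\hat\theta-\theta^*)\|\le\sqrt N\|\Psi(\hat\theta)\|+U\le\sqrt N\big(\|\Psi(\theta^*)\|+\epsilon_N\big)+U\le2U+\sqrt N\epsilon_N .
$$
Therefore
$$
\sqrt N\sigma^{-1}(\hat\theta-\theta_0)-z=-\sqrt N\,LJ_0(\hat\theta-\theta^*)=O_P(\rho_N).
$$
For DML2 the left side is $e_N$. For DML1, $e_N$ is its average over the $K$ folds.

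**Step 2.** (Proof of (A.6).) Condition on the partition and on the observations outside $I_k$, and suppose that $\eta:=\hat\eta_k$ lies in $\mathcal T_N$. Let $\mathbb G_n$ be the empirical process of fold $k$. The expression inside the norm in $U$ equals
$$
n^{-1/2}\mathbb G_n[\psi(\cdot\,;\theta,\eta)-\psi_0]+\big\{\mathrm E\psi(W;\theta,\eta)-J_0(\theta-\theta_0)\big\}.
$$
By Taylor's formula along the segment from $(\theta_0,\eta_0)$ to $(\theta,\eta)$, the term in braces has norm at most $\lambda_N+\lambda_N'$.

As $\theta$ ranges over $\Theta_N$, each coordinate of $\psi(\cdot\,;\theta,\eta)-\psi_0$ ranges over a translate of a subset of $\mathcal F_\eta$. That class is of type $(a,v)$ with envelope $F_\eta+F_{\eta_0}$. Lemma A.2, with $\kappa=r_N'$ and $t=r_N'\vee N^{-1/2}$, bounds the expected supremum of its empirical process by
$$
C\big\{r_N'\log^{1/2}(1/r_N')+N^{-1/2+1/q}\log N\big\}.
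$$

Similarly, the expression inside the norm in $V$ is $n^{-1/2}\mathbb G_n\psi(\cdot\,;\theta,\eta)$ plus a term of norm at most $r_N$. Lemma A.2, applied coordinatewise with $\kappa=c_1$ and $t=1$, bounds the expected supremum of this empirical process by $C$.

Integrating and summing over the folds, as in (A.3), gives
$$
\mathrm E[U1_{\mathcal E_N}]\lesssim\rho_N,\qquad
\mathrm E[V1_{\mathcal E_N}]\lesssim N^{-1/2}+r_N\le\Big(\frac1{\log N}+\delta_N\Big)\tau_N .
$$
Since $\mathrm P(\mathcal E_N)\ge1-K\Delta_N$, Markov's inequality proves (A.6). ∎

### A.5. Proof of Corollary 3.1

The eigenvalues of $\sigma^2$ lie in $[c_0/c_1^2,C]$. The map $A\mapsto A^{-1/2}$ is Lipschitz on symmetric matrices whose eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. Hence
$$
(\hat\sigma^{-1}-\sigma^{-1})\sqrt N(\tilde\theta_0-\theta_0)=O_P(\varrho_N),
$$
which gives the first claim.

Along any sequence $P_N\in\mathcal P_N$, the statistic $\sqrt N\,u'(\tilde\theta_0-\theta_0)/\|\sigma u\|$ is the inner product of $S_N+e_N$ with a nonrandom unit vector. It therefore converges in law to $N(0,1)$. Since $u'\hat\sigma^2u/\|\sigma u\|^2\to1$ in probability, Slutsky's lemma gives the coverage claim.

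Finally, $\sigma^2$ is the variance of the influence function $-J_0^{-1}\psi_0$, which is the efficient influence function when $\psi_0$ is the efficient score. ∎
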